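# A Short Proof of Ohara's Theorem on Autoparallel Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Information geometry [1] describes the trajectories of an interior-point method as straight lines in Legendre coordinates. Following a line costs nothing, but returning to the original variables usually requires solving a nonlinear equation.

Ohara [10] identified a class of semidefinite programs (SDP) in which this difficulty disappears. His main result has two parts.

- If the strictly feasible region is $\nabla^*$-autoparallel and one of its points is given, the SDP can be solved without iteration [10, Theorem 4.2].
- If the region is a subcone containing the identity, it is $\nabla^*$-autoparallel exactly when it spans a Jordan subalgebra [10, Theorem 4.4].

The characterization was later extended to symmetric cones by Uohashi and Ohara [14], and to their affine sections by Ohara, Ishi and Tsuchiya [11].

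The proof in [10] quotes three results: the equivalence of autoparallel and totally geodesic submanifolds, a formula for $\nabla^*$ from [12], and the closure of Jordan subalgebras under inversion. It then uses a triple product identity to check autoparallelism at every point. The statement about inversion is found in Jensen [6]. The shortest proofs of it known to me are those of Bik, Eisenmann and Sturmfels [2, Theorem 1.1] and Dinu and Vodička [3, Theorem 2.6]. They show by induction that the subalgebra contains all powers of an element, and then write the inverse as a polynomial by the Cayley–Hamilton theorem.

This note replaces that chain by one orthogonal decomposition. Let $R$ be the component of $P^{-1}-I$ orthogonal to the subalgebra. The identity $PP^{-1}=I$ shows that $PR+RP$ lies in the subalgebra. Hence $\operatorname{tr}(RPR)=0$, and $R=0$ because $P$ is positive definite. The resulting proof needs no induction on powers, characteristic polynomial, series, triple product or theory of geodesics. It uses autoparallelism at only one point and treats cones and affine sections together. It does rely on positive definiteness, which is always available in [10], so it does not cover the complex matrices of [2, 3].

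The contribution is the argument, and no priority is claimed for the statements or the solution formulas. Obtaining squares from the second derivative of inversion is a known device; see Huhtanen [5] and compare [10, Lemma 4.3]. Positivity of the Lyapunov operator $R\mapsto PR+RP$ is classical [4, Chapter III]. Permenter and Parrilo [13] use orthogonal projections onto Jordan subalgebras to reduce SDPs. I cite [11, 14] for their results and have not compared their printed proofs with the one below.

Section 2 fixes the definitions. Section 3 proves both parts of the main result from those definitions. Section 4 gives a direct proof of the companion step length estimate [10, Theorem 5.4], quoting only the standard estimates for the damped Newton method.

**Notation:** $Sym(n)$: real symmetric $n\times n$ matrices, with inner product $\operatorname{tr}(AB)$; $PD(n)$: the positive definite ones; $A*B:=(AB+BA)/2$. A *Jordan subalgebra* is a subspace closed under $*$. It need not contain $I$.

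## 2 Preliminaries for Information Geometry of SDP

Let $c\in\mathbf R^m$ and $E_0,\dots,E_m\in Sym(n)$, with $E_1,\dots,E_m$ linearly independent. The problem is

$$\min_x\ c^Tx,\quad\text{s.t. } P(x)=E_0+\sum_{i=1}^m x^iE_i\ge 0. \tag{2.1}$$

Put $\mathcal V:=\operatorname{span}\{E_1,\dots,E_m\}$ and $\mathcal L:=PD(n)\cap(E_0+\mathcal V)$. As in [10], a point $P_0\in\mathcal L$ is given.

The barrier $-\log\det P$ defines the metric $g(A,B)=\operatorname{tr}(P^{-1}AP^{-1}B)$ on $PD(n)$. The connection $\nabla$ is ordinary differentiation in the coordinate $P$. Its dual $\nabla^*$ is ordinary differentiation in the coordinate $Y:=P^{-1}$. Indeed, a tangent vector $B$ is represented in the coordinate $Y$ by $\hat B=-YBY$, so that

$$g(A,B)=-\operatorname{tr}(A\hat B), \tag{2.2}$$

and duality of the two connections is the product rule for this pairing.

**Definition:** $\mathcal L$ is *$\nabla^*$-autoparallel* if $\nabla^*_AB$ is tangent to $\mathcal L$ whenever the vector fields $A$ and $B$ are.

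Being open in an affine subspace, $\mathcal L$ always has the same property for $\nabla$.

The Legendre coordinates on $\mathcal L$ and their Jacobian matrix $G$ are

$$y_i(P)=-\operatorname{tr}(P^{-1}E_i),\qquad G_{ij}=\partial y_i/\partial x^j=g(E_i,E_j).$$

Thus the affine scaling trajectory $P^\sharp(t)$ from $P_0$, defined by $\dot x=-G^{-1}c$, satisfies

$$y(P^\sharp(t))=y(P_0)-tc. \tag{2.3}$$

The algorithm of [10, Section 3] evaluates this line at a large $t$ and then recovers $P^\sharp(t)$. Only the recovery could require iteration.

**Normalization.** Replace each $E_i$, $0\le i\le m$, by $P_0^{-1/2}E_iP_0^{-1/2}$. This leaves $x$, $y$ and $G$ unchanged. It acts linearly on both $P$ and $Y$, so it preserves both connections. In Section 3 we may therefore assume

$$P_0=I,\qquad \mathcal L=PD(n)\cap(I+\mathcal V). \tag{2.4}$$

## 3 $\nabla^*$-autoparallel Feasible Regions

### 3.1 Characterization by Jordan subalgebras

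**Theorem 3.1:** For any $P_0\in\mathcal L$, the following are equivalent.

(a) $\mathcal L$ is $\nabla^*$-autoparallel.

(b) $AP_0^{-1}B+BP_0^{-1}A\in\mathcal V$ for all $A,B\in\mathcal V$.

(c) The map $P\mapsto P_0P^{-1}P_0$ sends $\mathcal L$ onto itself.

In particular, when $I\in\mathcal L$, the region $\mathcal L$ is $\nabla^*$-autoparallel if and only if $\mathcal V$ is a Jordan subalgebra.

**Proof:** Assume (2.4).

(a)⇒(b). Let $A\in\mathcal V$. In the coordinate $Y$, the constant field $A$ becomes $-YAY$, whose derivative along itself is $2YAYAY$. At $Y=I$ the tangent space is $\mathcal V$, so $A^2\in\mathcal V$. Hence $AB+BA=(A+B)^2-A^2-B^2\in\mathcal V$ for $A,B\in\mathcal V$.

(b)⇒(c). Let $P\in\mathcal L$ and write

$$P^{-1}=I+A+R,\qquad A\in\mathcal V,\quad R\in\mathcal V^\perp .$$

Since $P*P^{-1}=I$ and $P-I\in\mathcal V$,

$$P*R=-(P-I)-A-(P-I)*A\in\mathcal V .$$

Therefore $0=\operatorname{tr}\big(R\,(P*R)\big)=\operatorname{tr}(RPR)$, and $P>0$ forces $R=0$. So inversion maps $\mathcal L$ into itself. It is onto because it is an involution.

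(c)⇒(a). In the coordinate $Y$, the region is again an open subset of $I+\mathcal V$. Its tangent fields are the $\mathcal V$-valued functions, and their derivatives are $\mathcal V$-valued. Q.E.D.

The case $E_0=0$, $P_0=I$ gives [10, Theorem 4.4].

### 3.2 Solution without iteration

For $v\in\mathbf R^m$ put

$$A(v):=\sum_{i=1}^m\big(G(P_0)^{-1}v\big)^iE_i,\qquad D:=A(c).$$

Under (2.4), $A(v)$ is the unique $A\in\mathcal V$ with $\operatorname{tr}(AE_i)=v_i$ for all $i$.

**Theorem 3.2:** Let $\mathcal L$ be $\nabla^*$-autoparallel and $P_0\in\mathcal L$.

i) The equation $y(P)=y(P_0)-v$ has a solution in $\mathcal L$ exactly when $P_0+A(v)>0$. The solution is unique and equals $P_0(P_0+A(v))^{-1}P_0$. In particular,

$$P^\sharp(t)=P_0(P_0+tD)^{-1}P_0\qquad\text{as long as } P_0+tD>0 . \tag{3.1}$$

ii) If $D\ge0$, then for every $t>0$ the objective value at $P^\sharp(t)$ is within $n/t$ of the optimum. Moreover, $P^\sharp(t)$ converges to the optimal solution $P_0^{1/2}\Pi P_0^{1/2}$, where $\Pi$ is the orthogonal projector onto the kernel of $P_0^{-1/2}DP_0^{-1/2}$. If $D\not\ge0$, then (2.1) is unbounded below.

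**Proof:** Assume (2.4). By Theorem 3.1(c), the points of $\mathcal L$ are exactly the matrices $(I+A)^{-1}$ with $A\in\mathcal V$ and $I+A>0$. At such a point $y_i=y_i(I)-\operatorname{tr}(AE_i)$. This proves i).

Since $\operatorname{tr}(DE_i)=c_i$, the objective is $\operatorname{tr}(DP)$ up to an additive constant. If $d_1\le\dots\le d_n$ are the eigenvalues of $D$, then

$$\operatorname{tr}\big(DP^\sharp(t)\big)=\sum_{j=1}^n\frac{d_j}{1+td_j}.$$

If $d_1<0$, this tends to $-\infty$ as $t\uparrow-1/d_1$. If $d_1\ge0$, it is at most $n/t$, while $\operatorname{tr}(DP)\ge0$ for every feasible $P$. In that case the limit $\Pi$ of $(I+tD)^{-1}$ is feasible and has $\operatorname{tr}(D\Pi)=0$, so it is optimal. Q.E.D.

Thus the algorithm needs only linear equations and matrix inversion, which is [10, Theorem 4.2].

**Remark:** The line $y=-tc$ of the central path [10, (3.12)] is also covered, by taking $v=y(P_0)+tc$ in i). If $P(x)$ is the resulting point, then every feasible $x'$ satisfies $t\,c^T(x-x')=n-\operatorname{tr}(P(x)^{-1}P(x'))\le n$. The error is again at most $n/t$.

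**Example:** Minimize $x$ subject to $I+xJ\ge0$, where $J$ is the $2\times2$ matrix of ones. Since $J^2=2J$, Theorem 3.1 shows that $\mathcal L$ is $\nabla^*$-autoparallel, although $I\notin\mathcal V$. With $P_0=I$ we have $D=J/4$, and (3.1) gives $x(t)=-t/(4+2t)\to-1/2$.

## 4 General Case

This section is independent of Section 3, and $\mathcal L$ need not be $\nabla^*$-autoparallel.

### 4.1 Predictor and corrector

As in assumption A2 of [10], the predictor starts exactly on the trajectory. Call that time $t=0$ and put $Y(t):=P^\sharp(t)^{-1}$. The predictor with step $s$ is

$$Z(s):=Y(0)+s\dot Y(0).$$

Starting from $Z(s)$, the corrector applies the damped Newton method to

$$\varphi(W):=-\log\det W+\operatorname{tr}(E_0W),\qquad W\in PD(n)\cap(Z(s)+\mathcal V^\perp).$$

Up to a constant, this is the function [10, (5.11)]. We use the following standard result on self-concordant functions.

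**Fact** [9, Section 2.2], [8, Section 2]: Let $\lambda=(\varphi'^T[\varphi'']^{-1}\varphi')^{1/2}$ be the Newton decrement. The damped step $-(1+\lambda)^{-1}[\varphi'']^{-1}\varphi'$ stays in the domain and lowers $\varphi$ by at least $\lambda-\log(1+\lambda)$. The new decrement is at most $2\lambda^2$.

By (2.2), the normal space of $\mathcal L$ in the coordinate $Y$ is $\mathcal V^\perp$ at every point. Fix a basis $\{E^\kappa\}$ of $\mathcal V^\perp$. The second fundamental form for $\nabla^*$, evaluated on the velocity of the trajectory, is the normal part of $\ddot Y(t)$. Write it as $\sum_\kappa h_\kappa(t)E^\kappa$. Since $\dot y=-c$, the coefficient $h_\kappa$ is the quantity $\sum_{i,j}\widetilde H^{*ij}_\kappa c_ic_j$ of [10].

### 4.2 Step length

Choose a nonsingular $T$ with $Y(0)=T\operatorname{diag}(\alpha_j)T^T$ and $\dot Y(0)=T\operatorname{diag}(\gamma_j)T^T$. When $Z(s)>0$, put

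$$u_j(s):=\frac1{\alpha_j+s\gamma_j},\qquad F^\kappa:=T^{-1}E^\kappa T^{-T},$$

$$\chi(s):=\Big\{\sum_{j,k=1}^nu_j(s)u_k(s)\Big(\sum_\kappa|F^\kappa_{jk}|\Big)^2\Big\}^{1/2}.$$

This is the function [10, (5.30)] written out in entries.

**Theorem 4.1:** Let $0<r^*\le1/2$, and let $s^*>0$ satisfy $Z(s^*)>0$ and $\tfrac12M(s^*)^2\chi(s^*)\le r^*$. Suppose that $0<s\le s^*$, that the trajectory exists on $[0,s]$, and that $|h_\kappa|\le M$ there for all $\kappa$. Then $Y(s)$ is the unique minimizer of $\varphi$, and

$$\varphi(Z(s))-\varphi(Y(s))\le\epsilon^*:=\frac{(r^*)^2}{2(1-r^*)^2}. \tag{4.1}$$

For any tolerance $0<\tau\le1/4$, the corrector reaches $\lambda\le\tau$ in at most $38\epsilon^*+\lceil\log_2\log_2(1/\tau)\rceil$ steps.

**Proof:** By (2.3), each $\operatorname{tr}(Y(t)E_i)$ is affine in $t$. So $\ddot Y\in\mathcal V^\perp$, that is, $\ddot Y=\sum_\kappa h_\kappa E^\kappa$. Integrating twice gives

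$$\Delta:=Y(s)-Z(s)=\sum_\kappa e_\kappa E^\kappa,\qquad |e_\kappa|\le Ms^2/2 .$$

In particular, $Y(s)$ lies in the domain of $\varphi$. The eigenvalues $\delta_j$ of $Z(s)^{-1}\Delta$ are real, and

$$\sum_j\delta_j^2=\sum_{j,k}u_ju_k\Big(\sum_\kappa e_\kappa F^\kappa_{jk}\Big)^2\le\Big(\tfrac12Ms^2\chi(s)\Big)^2\le(r^*)^2. \tag{4.2}$$

The last inequality holds because each $su_j(s)=1/(\gamma_j+\alpha_j/s)$ is positive and increasing on $(0,s^*]$, so $s\chi(s)$ is nondecreasing.

For $W$ in the domain of $\varphi$, we have $W-Y(s)\in\mathcal V^\perp$ and $P^\sharp(s)-E_0\in\mathcal V$. Hence

$$\varphi(W)-\varphi(Y(s))=\sum_j(w_j-1-\log w_j),$$

where $w_j>0$ are the eigenvalues of $P^\sharp(s)W$. The sum is positive unless $W=Y(s)$. For $W=Z(s)$ we have $w_j=1/(1+\delta_j)$, and

$$w_j-1-\log w_j=\int_0^{\delta_j}\frac{\xi\,d\xi}{(1+\xi)^2}\le\frac{\delta_j^2}{2(1-r^*)^2}.$$

Together with (4.2), this proves (4.1).

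Each Newton step with $\lambda>1/4$ lowers $\varphi$ by more than $1/4-\log(5/4)>1/38$, so there are at most $38\epsilon^*$ such steps. Once $\lambda\le1/4$, a further $k$ steps give $2\lambda\le2^{-2^k}$. Q.E.D.

**Remark:** The bound on $h_\kappa$ is assumption A1 of [10]. Theorem 4.1 is therefore [10, Theorem 5.4], with the unspecified iteration bound $i(r^*)$ made explicit for each stopping tolerance.
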